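# When Can Rounding Replace a Retraction? Exactness and Error Floors of Quantized Riemannian Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantized Riemannian gradient tracking (Q-RGT) treats decentralized problems on a compact submanifold with no retraction and no penalty term: each gradient entry is rounded up or down, whichever moves the iterate toward the manifold. This paper asks on which manifolds such rounding leaves the motion along the manifold undisturbed as the step size tends to zero. Away from points where a coordinate axis is tangent, we prove that it does so for every bounded zero-mean rounding noise if and only if the manifold is locally a product of hypersurfaces in disjoint groups of coordinates. In that case, which includes spheres, even one-bit Q-RGT approaches a nondegenerate minimizer with mean squared error $\mathcal O(\log K/K)$ after $K$ iterations. On the Stiefel manifold $\operatorname{St}(d,r)$ with $r\ge2$ and $d\ge r+4$, the skewness of the rounding noise becomes a tangential drift. There, $N$-bit Q-RGT has an error floor of sharp order $2^{-N}$ on a quadratic problem. Finally, rounding to a randomly shifted grid removes the drift at every bit-width, without any product structure.

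## I. Introduction

Many tasks in signal processing and learning require a network of agents to agree on a unit vector or an orthonormal frame. They take the form

$$\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n\in\mathcal M,\tag{1}$$

where $\mathcal M\subset\mathbb R^D$ is a compact submanifold and only agent $i$ knows $f_i$. The constraint is usually enforced by a retraction, a projection or a penalty. Chen et al. [1] proposed to let the quantizer enforce it. Their algorithm Q-RGT reads the rounding direction of each gradient entry from the gradient of an infeasibility measure $\mathcal N$.

The $\mathcal O(1/K)$ guarantee in [1] assumes an unbiased quantizer. Proposition 2 below shows that the quantizer of [1] has a bias proportional to $\operatorname{sign}\nabla\mathcal N$, so that guarantee does not cover it. This bias is what keeps the iterates near $\mathcal M$. However, the sign of a normal vector is usually not normal, so each push toward the manifold is also a push along it. Hence we ask: *on which manifolds do the tangential pushes cancel?*

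**Table I. Ways of enforcing the constraint.**

| Method | Mechanism | Guarantee |
|---|---|---|
| [2], [3], [8] | Retraction or projection | $\mathcal O(1/K)$ stationarity |
| [5], [6] | Penalty | $\mathcal O(1/K)$ stationarity |
| Q-RGT [1] | Rounding | Conditional on unbiasedness |
| Q-RGT on products (Theorem 2) | Rounding | Local $\mathcal O(\log K/K)$ for all $N$ |
| Q-RGT on Stiefel (Theorem 4) | Rounding | Floor $\Theta(2^{-N})$ |
| Shifted grid (Theorem 3) | Rounding | No drift for all $N$ |

Table I places the answer among existing results. The paper makes four contributions.

1. We characterize the manifolds on which rounding is exact for all zero-mean noise: they are the local products of hypersurfaces.
2. We analyze Q-RGT with its actual quantizer. Its distance to $\mathcal M$ is of the order of the step size at every bit-width, and on products it has no error floor.
3. We give a memoryless rounding rule that uses the same signs and is exact without product structure.
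4. We prove that the original quantizer has a floor of order $2^{-N}$ on Stiefel manifolds, which persists as the step size vanishes.

The floor has a simple cause. In our example, sign feedback drives the *median* of each constraint residual to zero. Some entries of the normal vector are sums of two residuals, and medians do not add.

## II. Related Works

### A. Decentralized Optimization on Manifolds

Ref. [2] developed gradient tracking with retractions, and Ref. [3] treated compact submanifolds by projection. The landing algorithm [4] replaces these operations by a normal force. Refs. [5], [6] obtained decentralized retraction-free methods with rate $\mathcal O(1/K)$, and Ref. [7] recently obtained a stochastic one with linear speedup. Their corrections are normal to the manifold, so the present question does not arise for them.

### B. Quantization and Dithering

Refs. [8] and [9] combined compression with projection and with landing, respectively. In both, the compressor plays no role in feasibility. Ref. [10] identified a gap between median and mean in sign-based gradient methods and reduced it by adding noise. There the sign is applied to the gradient, whereas here it is applied to a residual inside a feedback loop. Our shifted grid is classical subtractive dithering [11]. The uniform residuals in Section V are familiar from dithered sigma-delta modulation [12].

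### C. Discontinuous Dynamics

Sliding motion on one switching surface has a unique velocity, while an intersection of surfaces admits many [13]. Ref. [14] explored how discretization and noise select among them. Differential-inclusion limits of stochastic approximation [15] retain this ambiguity. To resolve it for Q-RGT, we use occupation-measure averaging in the manner of [16], the drift method of [17], and the Poisson equation for Markov chains [18].

## III. Preliminaries

### A. Notations

Matrices are identified with vectors, and $\|\cdot\|$ is the Euclidean norm. Signs and floors act entrywise. Bold letters stack the agents' variables, and a bar denotes their average. We write $f=\frac1n\sum_if_i$ and $J=\frac1n\mathbf 1\mathbf 1^\top$.

The manifold $\mathcal M$ is smooth, compact and without boundary, with codimension $0<m<D$. The orthogonal projector onto the normal space $N_x\mathcal M$ is $P_x$. Near $\mathcal M$, let $\operatorname{pr}(x)$ be the nearest point of $\mathcal M$ and put $u(x)=x-\operatorname{pr}(x)$. The map $u$ is smooth, with derivative $P_x$ at $x\in\mathcal M$.

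Unless stated otherwise, constants may depend on the problem, network and quantizer, but not on the step size $\alpha$ or the iteration $k$. We always take $\alpha$ sufficiently small.

### B. Network and Smoothness Assumptions

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, with $\|W-J\|_2<1$. We put $L=I-W$ and allow $n=1$.

**Assumption 2.** Each $f_i$ is smooth. The algorithm evaluates a bounded Lipschitz extension $g_i:\mathbb R^D\to\mathbb R^D$ of $\operatorname{grad}f_i$. We put $g=\frac1n\sum_ig_i$.

### C. Sign Vectors of Normal Spaces

**Definition 1.** A point $x\in\mathcal M$ is *regular* if no coordinate axis lies in $T_x\mathcal M$. For regular $x$, let
$$S_x=\operatorname{span}\{\operatorname{sign}w:\ w\in N_x\mathcal M\text{ has no zero entry}\}.$$
We call $\mathcal M$ a *product near $x$* if the coordinates can be partitioned into groups $I_1,\dots,I_m$ so that $\mathcal M$ coincides near $x$ with $\mathcal M_1\times\dots\times\mathcal M_m$, where $\mathcal M_l$ is a hypersurface of $\mathbb R^{I_l}$.

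**Proposition 1.** Let $\mathcal U\subset\mathcal M$ be an open set of regular points. Then $S_x\cap T_x\mathcal M=\{0\}$ for all $x\in\mathcal U$ if and only if $\mathcal M$ is a product near every point of $\mathcal U$. In that case $S_x$ is locally constant and complementary to $T_x\mathcal M$.

*Proof.* Group the coordinates $j$ according to proportionality of the nonzero linear forms $w\mapsto w_j$ on $N_x\mathcal M$. These forms span the dual space, so there are $p\ge m$ groups. Let $s^l$ be supported on group $l$ and record the signs of the proportionality constants.

Every sign vector in Definition 1 has the form $\sum_l\pm s^l$. Crossing the hyperplane of group $l$ at a generic point changes it by $\pm2s^l$. Thus $S_x=\operatorname{span}\{s^l\}$ has dimension $p$, and it meets $T_x\mathcal M$ nontrivially if $p>m$.

If $p=m$, take the basis $w^1,\dots,w^m$ of $N_x\mathcal M$ dual to one form from each group. Then $\operatorname{sign}w^l=\pm s^l$. The matrix $(\langle w^l,s^{l'}\rangle)$ is diagonal and invertible, so $S_x$ complements $T_x\mathcal M$.

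Suppose $p=m$ throughout $\mathcal U$. Nonproportionality is an open condition, so the groups $I_l$ and the signs are locally constant. Each tangent space is a direct sum of hyperplanes of the spaces $\mathbb R^{I_l}$. By the constant rank theorem, $\mathcal M$ projects locally onto a hypersurface $\mathcal M_l\subset\mathbb R^{I_l}$. Comparing dimensions gives $\mathcal M=\prod_l\mathcal M_l$ locally. Conversely, a product has $p=m$. ∎

Spheres and manifolds of matrices with unit columns are products. The Stiefel manifold $\operatorname{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I\}$ has normal space $\{xY:Y=Y^\top\}$, so $x$ is regular exactly when it has no zero row. For $r\ge2$ it is nowhere a product. Indeed, on the dense set of points without zero entries, $r$ independent rows give $r^2>r(r+1)/2$ pairwise nonproportional forms.

## IV. Rounding Toward the Manifold

### A. The Algorithm

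Starting from $x_{i,0}=x_0\in\mathcal M$ and $\mathbf s_0=\boldsymbol\Gamma_0$, Q-RGT iterates

$$\mathbf x_{k+1}=W\mathbf x_k-\alpha\mathbf s_k,\qquad \mathbf s_{k+1}=W\mathbf s_k+\boldsymbol\Gamma_{k+1}-\boldsymbol\Gamma_k,\tag{2}$$

where $\Gamma_{i,k}$ quantizes $g_i(x_{i,k})$. Multiple communication rounds are absorbed into $W$.

Ref. [1] takes $\mathcal N=\operatorname{dist}(\cdot,\mathcal M)^2$, or $\mathcal N(x)=\|x^\top x-I\|^2$ on the Stiefel manifold. In both cases, near $\mathcal M$, the vector $\nabla\mathcal N(x)$ lies in $N_{\operatorname{pr}(x)}\mathcal M$ and equals a fixed positive multiple of $u(x)$ up to $\mathcal O(\|u(x)\|^2)$. Its sign vector $\sigma(x)\in\{\pm1\}^D$ therefore satisfies

$$\sigma_j(x)u_j(x)\ge|u_j(x)|-C\|u(x)\|^2.\tag{3}$$

When $\operatorname{pr}(x)$ is regular, we break ties by an infinitesimal perturbation within the normal space, so that $\sigma(x)\in S_{\operatorname{pr}(x)}$. Only the positive results on products use this convention. Remaining ties, and the signs far from $\mathcal M$, may be chosen in any measurable way.

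Put $q=2^N-1$. At the current iterate $x$, the quantizer of [1] is

$$\mathcal Q_N(v)=\gamma\left[\frac{\lfloor q(v/\gamma+\frac12)+V-\frac12\rfloor+\lfloor\operatorname{sigmoid}\nabla\mathcal N(x)\rceil}{q}-\frac12\right].$$

Here $\gamma=2\|v\|_\infty$, the dither $V$ has independent entries uniform on $(0,1)$, the symbol $\lfloor\cdot\rceil$ denotes nearest rounding, and $\mathcal Q_N(0)=0$.

**Proposition 2.** With $c=\|v\|_\infty/q>0$,
$$\mathcal Q_N(v)=2c\left\lfloor\frac v{2c}+V\right\rfloor+c\,\sigma(x),\qquad \mathbb E\,\mathcal Q_N(v)=v+c\,\sigma(x).\tag{4}$$

*Proof.* Substitute $\gamma=2qc$, replace the rounded sigmoid by $(1+\sigma)/2$, and take the integer $(q-1)/2$ out of the floor. Then use $\mathbb E\lfloor y+V\rfloor=y$. ∎

Thus $\mathcal Q_N$ is an unbiased quantizer followed by a sign correction. We give this structure a name.

**Definition 2.** A *steered quantizer* has the form
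$$\Gamma_{i,k}=g_i(x_{i,k})+c_i(x_{i,k})\sigma(x_{i,k})+\zeta_{i,k}.$$
The gains $c_i\ge0$ are bounded and Lipschitz, with $\sum_ic_i>0$ on $\mathcal M$. Given the past, the $\zeta_{i,k}$ are independent across agents, with laws $\nu_i(x_{i,k})$. These laws have mean zero, are supported in a fixed ball, and depend weakly continuously on the point.

The quantizer $\mathcal Q_N$ is steered, with $c_i=\|g_i\|_\infty/q$, provided that the $f_i$ have no common critical point on $\mathcal M$. We assume this heterogeneity whenever $\mathcal Q_N$ or the following variant is used:

$$\mathcal Q_N^{\rm sh}(v)=\text{the point of }2c(\mathbb Z^D+V)\text{ nearest to }v+\tfrac12c\,\sigma(x).\tag{5}$$

Each entry of $\mathcal Q_N^{\rm sh}(v)$ is one of the two neighbors of $v_j$ on the shifted grid. This quantizer is steered, with gain $c/2$ and noise uniform on $[-c,c]^D$.

Methods with retractions follow the Riemannian gradient flow as $\alpha\to0$. We ask the same of rounding.

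**Definition 3.** Iteration (2) is *exact on* an open set $\mathcal U\subset\mathcal M$ if, for every solution $\phi:[0,T]\to\mathcal U$ of $\dot\phi=-\operatorname{grad}f(\phi)$, the run started at $\phi(0)$ satisfies $\bar x_{\lfloor T/\alpha\rfloor}\to\phi(T)$ in probability as $\alpha\to0$.

### B. Technical Lemmas

Write $\mathbb E_k$ for expectation given the history before $\boldsymbol\zeta_k$ is drawn, and put
$$d_k=\operatorname{dist}(\bar x_k,\mathcal M),\qquad \beta_k=\frac1n\sum_ic_i(x_{i,k})\sigma(x_{i,k}).$$
We first record a standard drift estimate [17].

**Lemma 1.** Let $Z_k$ be adapted with $Z_0\le0$, and let $\tau$ be a stopping time. Suppose that for $k<\tau$ we have $|Z_{k+1}-Z_k|\le A$, and that $\mathbb E_k[Z_{k+1}-Z_k]\le-\delta<0$ when also $Z_k\ge0$. Then $\mathbb E[e^{\theta Z_k}1_{k\le\tau}]\le C$, where $\theta,C>0$ depend only on $A,\delta$.

*Proof.* For small $\theta$ and $k<\tau$, Taylor expansion gives $\mathbb E_ke^{\theta Z_{k+1}}\le(1-\theta\delta/2)e^{\theta Z_k}+e^{\theta A}$. Multiply by $1_{k<\tau}$ and iterate. ∎

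Rounding succeeds in keeping the iterates near the manifold, whatever its shape.

**Lemma 2.** For every steered quantizer, $\|s_{i,k}\|\le C$ and $\|x_{i,k}-\bar x_k\|\le C\alpha$. For every small fixed $\rho>0$,
$$\mathbb P\big(\max_{l\le k}d_l>\rho\big)\le Cke^{-\theta\rho/\alpha}.$$
Moreover, there is $\eta>0$ such that $\mathbb E\,d_k^2\le C\alpha^2$ for $k\le e^{\eta/\alpha}$.

*Proof.* The $\boldsymbol\Gamma_k$ are bounded, $\bar s_k=\bar\Gamma_k$, and $W$ contracts disagreement. This gives the first two bounds, and hence

$$\bar x_{k+1}=\bar x_k-\alpha\big(g(\bar x_k)+\beta_k+\bar\zeta_k\big)+\mathcal O(\alpha^2).\tag{6}$$

For $0<d_k\le\rho$, put $u_k=u(\bar x_k)$. Then
$$d_{k+1}\le\|u_k-\alpha\bar\Gamma_k\|\le d_k-\alpha\langle u_k,\bar\Gamma_k\rangle/d_k+C\alpha^2/d_k.$$
Tangency of $g_i$ on $\mathcal M$ gives $|\langle u_k,g_i(x_{i,k})\rangle|\le Cd_k(d_k+\alpha)$. By (3), $\langle u_k,\sigma(x_{i,k})\rangle\ge d_k-C(\alpha+d_k^2)$.

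Let $c_0=\min_{\mathcal M}\frac1n\sum_ic_i$. For large $R$ and small $\rho$, it follows that $\mathbb E_kd_{k+1}\le d_k-\alpha c_0/2$ whenever $R\alpha\le d_k\le\rho$. Apply Lemma 1 to $Z_k=d_k/\alpha-R$, with $\tau$ the first time that $d_k>\rho$. Markov's inequality and a union bound give the probability estimate. Since $d_k\le C\alpha k$ always, we get $\mathbb E d_k^2\le C\alpha^2(1+k^3e^{-\theta\rho/\alpha})$. Take $\eta=\theta\rho/4$. ∎

The signs are thus determined by fluctuations of size $\alpha$. After magnifying them by $1/\alpha$, we obtain the following system.

**Definition 4.** A *steady state at* $x\in\mathcal M$ is a stationary square-integrable sequence $(\mathbf w_k,\mathbf y_k,\boldsymbol\sigma_k,\boldsymbol\zeta_k)_{k\in\mathbb Z}$ with $w_{i,k},y_{i,k}\in N_x\mathcal M$, $\bar y_k=0$, and

$$\begin{aligned}\mathbf w_{k+1}&=(I-2L)\mathbf w_k+\mathbf y_k-\mathbf r_k,\qquad r_{i,k}=P_x\big(c_i(x)\sigma_{i,k}+\zeta_{i,k}\big),\\ \mathbf y_{k+1}&=\mathbf y_k-L^2\mathbf w_k.\end{aligned}\tag{7}$$

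We require that $\sigma_{i,k}\in\{\pm1\}^D$ and that its entrywise product with $w_{i,k}$ be nonnegative. The noise $\boldsymbol\zeta_k$ has law $\bigotimes_i\nu_i(x)$ and is independent of the past, which includes $\mathbf w_k,\mathbf y_k,\boldsymbol\sigma_k$.

The *drift* of the steady state is $\frac1n\sum_ic_i(x)\mathbb E\sigma_{i,0}$, and $\mathcal B(x)$ denotes the set of all drifts at $x$.

Averaging (7) over agents and taking expectations shows that $\mathcal B(x)\subset T_x\mathcal M$.

**Lemma 3.** Let $\alpha\to0$ and $K\to\infty$ with $K\le e^{\eta/\alpha}$. Let $\kappa$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. Along a subsequence, $(\kappa/K,\bar x_\kappa,\beta_\kappa)$ converges in law to some $(t,x,\beta)$. Every such limit satisfies $x\in\mathcal M$ and $\mathbb E[\beta\mid t,x]\in\mathcal B(x)$ almost surely.

*Proof.* The vector $\tilde{\mathbf y}_k=\boldsymbol\Gamma_k-\mathbf s_k+L\mathbf x_k/\alpha$ is bounded and has average zero. By (2),
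$$\frac{\mathbf x_{k+1}-\mathbf x_k}\alpha=-\frac{2L\mathbf x_k}\alpha+\tilde{\mathbf y}_k-\boldsymbol\Gamma_k,\qquad\tilde{\mathbf y}_{k+1}=\tilde{\mathbf y}_k-\frac{L^2\mathbf x_k}\alpha.\tag{8}$$
Since $\tilde{\mathbf y}_0=0$, the vector $\tilde{\mathbf y}_k$ is known before $\boldsymbol\zeta_k$ is drawn.

Put $w_{i,k}=u(x_{i,k})/\alpha$ and $\sigma_{i,k}=\sigma(x_{i,k})$. By Lemma 2, the variables
$$\big(\kappa/K,\ \bar x_\kappa,\ ((\mathbf w,\tilde{\mathbf y},\boldsymbol\sigma,\boldsymbol\zeta)_{\kappa+l})_{l\in\mathbb Z}\big)$$
are tight in the product topology. Each entry is defined with probability tending to one, and we give it a fixed value otherwise. Take a weak limit. Replacing $\kappa$ by $\kappa+1$ changes its law by $1/K$ in total variation and changes the first two components by $o(1)$. The limit sequence is therefore stationary given $(t,x)$.

In a fixed window around $\kappa$, all iterates lie within $d_\kappa+\mathcal O(\alpha)$ of $p=\operatorname{pr}(\bar x_\kappa)$. Any two of them satisfy
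$$u(x')-u(x'')=P_p(x'-x'')+\mathcal O(\alpha(d_\kappa+\alpha)),\qquad P_pg_i(x')=\mathcal O(d_\kappa+\alpha).$$
Equation (8) involves only differences of iterates. Applying $P_p$ and passing to the limit gives (7), with $y_{i,k}=P_x\tilde y_{i,k}$.

The sign condition follows from (3), and square integrability follows from Fatou's lemma. For bounded continuous functions $\Psi$ of the past and $\varphi$ of the noise,
$$\mathbb E[\Psi\,\varphi(\boldsymbol\zeta_\kappa)]=\mathbb E\Big[\Psi\int\varphi\,d\textstyle\bigotimes_i\nu_i(x_{i,\kappa})\Big].$$
This identity passes to the limit by weak continuity of the $\nu_i$. Hence, given $(t,x)$, the limit is a steady state at $x$, and $\beta=\frac1n\sum_ic_i(x)\sigma_{i,0}$. ∎

**Lemma 4.** Let $\mathcal U\subset\mathcal M$ be open.

(a) If every limit in Lemma 3 has $\mathbb E[\beta\mid t,x]=0$ on $\{x\in\mathcal U\}$, then (2) is exact on $\mathcal U$.

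(b) If $x^*\in\mathcal U$ is critical for $f$ and some linear form is strictly positive on $\mathcal B(x^*)$, then (2) is not exact on $\mathcal U$.

*Proof.* (a) Choose $\rho$ so that all points of $\mathcal M$ within $\rho$ of $\phi([0,T])$ lie in $\mathcal U$. Let $\chi$ be smooth and nondecreasing, equal to the identity near $0$ and constant beyond $\rho^2$. Then $z\chi'(z)\le C\chi(z)$ for $z\ge0$.

Put $\Delta_k=\bar x_k-\phi(\alpha k)$ and $h_\alpha(T')=\mathbb E\chi(\|\Delta_{\lfloor T'/\alpha\rfloor}\|^2)$. By (6) and the Lipschitz continuity of $g$,
$$h_\alpha(T')\le C\int_0^{T'}h_\alpha-2\alpha\sum_{k<\lfloor T'/\alpha\rfloor}\mathbb E\big[\chi'(\|\Delta_k\|^2)\langle\Delta_k,\beta_k\rangle\big]+\mathcal O(\alpha).$$
The middle term tends to zero by Lemma 3 and the hypothesis. Fatou's lemma and Gronwall's inequality give $\limsup_{\alpha\to0}h_\alpha=0$.

(b) Suppose (2) is exact. Start at $x^*$ and take $K=\lfloor1/\alpha\rfloor$. Then $x=x^*$ in Lemma 3, and summing (6) gives $\mathbb E\beta=0$. This contradicts the positivity of the form. ∎

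### C. Convergence Analysis

We can now answer the question posed in the introduction.

**Theorem 1.** Let $\mathcal U$ be an open set of regular points. Iteration (2) is exact on $\mathcal U$ for all objectives, networks and steered quantizers if and only if $\mathcal M$ is a product near every point of $\mathcal U$.

*Proof.* *Sufficiency.* Since $S_x$ is locally constant, every limit in Lemma 3 has $\beta\in S_x$ on $\{x\in\mathcal U\}$. Thus $\mathbb E[\beta\mid t,x]\in S_x\cap T_x\mathcal M=\{0\}$ there, and Lemma 4(a) applies.

*Necessity.* If the product condition fails, Proposition 1 gives $x^*\in\mathcal U$ and $0\ne v\in S_{x^*}\cap T_{x^*}\mathcal M$. Take one agent with gain $1$ and any objective critical at $x^*$. We construct a noise law on $N_{x^*}\mathcal M$, independent of the iterate, whose drift is not orthogonal to $v$.

Let $\nu_0$ be uniform on the centered ball of radius $\sqrt D+1$ in $N_{x^*}\mathcal M$. For a finitely supported zero-mean law $\nu'$ on this space, put $\nu_p=(1-p)\nu_0+p\,\nu_0*\nu'$. Let $\mathsf K_p$ be the Markov kernel of
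$$w\mapsto w-P_{x^*}\operatorname{sign}w-\zeta,\qquad\zeta\sim\nu_p.$$
In a steady state, $w_0$ has a density and thus almost surely no zero entry. Its law $\pi_p$ is therefore invariant for $\mathsf K_p$. We must evaluate $\pi_p\psi$, where $\psi(w)=\langle v,\operatorname{sign}w\rangle$.

The computations in Lemmas 1 and 2 show that $\mathsf V(w)=e^{\theta\|w\|}$, for small $\theta$, satisfies $\mathsf K_p\mathsf V\le\lambda\mathsf V+C$ with $\lambda<1$, uniformly in $p$. Hence $\pi_p\mathsf V\le C$. The density of $\mathsf K_0(w,\cdot)$ is bounded below on the unit ball about $w$. So $\mathsf K_0$ is irreducible and aperiodic, and bounded sets are small.

Under these conditions, the geometric ergodic theorem [18, Ch. 15–16] gives a unique invariant law $\pi_0$ and $\lambda'<1$ such that
$$|\mathsf K_0^k\varphi-\pi_0\varphi|\le C\lambda'^k\mathsf V\quad\text{whenever }|\varphi|\le\mathsf V.$$
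Thus $h_\varphi=\sum_{k\ge0}(\mathsf K_0^k\varphi-\pi_0\varphi)$ is $\mathcal O(\mathsf V)$ and solves $h_\varphi-\mathsf K_0h_\varphi=\varphi-\pi_0\varphi$. Invariance of $\pi_p$ yields
$$\pi_p\varphi-\pi_0\varphi=p\,\pi_p(\mathsf K_1-\mathsf K_0)h_\varphi.\tag{9}$$

By uniqueness $\pi_0$ is symmetric, so $\pi_0\psi=0$. Put $h=h_\psi$. The bound $|\mathsf K_0^k\psi|\le C\min(1,\lambda'^k\mathsf V)$ gives $|h(w)|\le C(1+\|w\|)$. Define $H(z)=\int h(w+z)\,\pi_0(dw)$. Applying (9) to $\psi$ and then to $(\mathsf K_1-\mathsf K_0)h$, we obtain
$$\pi_p\psi=p\left[\int H(-z)\,\nu'(dz)-H(0)\right]+\mathcal O(p^2).\tag{10}$$

Suppose the bracket vanishes for every $\nu'$. Two-point laws show that $H-H(0)$ is homogeneous over $\mathbb R$, and three-point laws show that it is additive. So $H(z)=H(0)+\langle\ell,z\rangle$ for some $\ell\in N_{x^*}\mathcal M$.

Fix a normal vector $z_0$ without zero entries, and let $s=\operatorname{sign}z_0$. Evaluate $h-\mathsf K_0h=\psi$ at $w+Rz_0$ and integrate against $\pi_0(dw)$. The sign of $w+Rz_0$ equals $s$ unless $\|w\|\ge R\min_j|z_{0,j}|$. On that exceptional set all terms are $\mathcal O(1+\|w\|)$, so its contribution vanishes as $R\to\infty$. Therefore
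$$\langle v,s\rangle=\lim_{R\to\infty}\left[H(Rz_0)-\int H(Rz_0-P_{x^*}s-z)\,\nu_0(dz)\right]=\langle\ell,s\rangle.$$
These vectors $s$ span $S_{x^*}$, which contains $v$. Hence $\|v\|^2=\langle\ell,v\rangle=0$, a contradiction.

Some $\nu'$ therefore makes the bracket in (10) nonzero. For small $p>0$, one of the forms $\pm\langle v,\cdot\rangle$ is strictly positive on $\mathcal B(x^*)$, and Lemma 4(b) applies. ∎

The next result gives a rate on products and bounds the error floor elsewhere. Let $\varsigma^2$ bound the second moments of all the laws $\nu_i(x)$.

**Theorem 2.** Let $x^*$ be a local minimizer of $f|_{\mathcal M}$ with positive definite Riemannian Hessian. Put $b=0$ if $x^*$ is regular and $\mathcal M$ is a product near $x^*$. Otherwise put $b=\sqrt D\max_i\max_{\mathcal M}c_i$.

There are $\mu,b_0,C_0>0$ and a neighborhood $U_0$ of $x^*$, depending only on $\mathcal M,f,x^*$, with the following property. If $b\le b_0$ and $x_0\in U_0$, then, after decreasing $\eta$ if necessary, for all $k\le e^{\eta/\alpha}$,
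$$\mathbb E\|\bar x_k-x^*\|^2\le C_0\left[(1-\mu\alpha)^k+\frac{\alpha\varsigma^2}n+b^2\right]+C\alpha^2.$$

*Proof.* Let $S=S_{x^*}$ in the product case and $S=N_{x^*}\mathcal M$ otherwise. By transversality, $x+S$ meets $\mathcal M$ in a unique point $\Pi(x)$ near $x^*$, and $\Pi$ is smooth. The function $F=f\circ\Pi-f(x^*)$ is invariant under translation by $S$. For $x$ in a small ball $\mathbb B$ about $x^*$ and $p=\Pi(x)$, we have
$$\langle\nabla F(p),g(p)\rangle=\|g(p)\|^2\ge2\mu F(p),\qquad\|\nabla F(p)\|\le C_0\|g(p)\|,$$
$$\|p-x^*\|^2\le C_0F(p),\qquad\|x-p\|\le C_0\operatorname{dist}(x,\mathcal M).$$

Put $p_k=\Pi(\bar x_k)$ and $F_k=F(\bar x_k)$. In the product case $\beta_k\in S$. In both cases, (6) therefore gives
$$\bar x_{k+1}\in p_k-\alpha\big(g(p_k)+\Delta_k+\bar\zeta_k\big)+S,$$
where $\Delta_k$ is determined by the past and $\|\Delta_k\|\le b+C(d_k+\alpha)$. Taylor's formula and Young's inequality yield
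$$\mathbb E_kF_{k+1}\le(1-\mu\alpha)F_k+C_0\alpha\big(b^2+\alpha\varsigma^2/n\big)+C\alpha(d_k+\alpha)^2.\tag{11}$$

Let $\tau$ be the first time that $F_k>2\delta$ or $d_k>\rho$, and let $U_0=\{x\in\mathbb B\cap\mathcal M:F(x)<\delta\}$. For small $\delta$ and $\rho$, the iterates stay in $\mathbb B$ through time $\tau$.

For small $b_0$ and $\rho$, the expected increment in (11) is at most $-\alpha\mu\delta/2$ when $k<\tau$ and $F_k\ge\delta$. Lemma 1 applied to $(F_k-\delta)/\alpha$, together with Lemma 2, gives $\mathbb P(\tau\le k)\le Cke^{-4\eta/\alpha}$ for small $\eta$. This event contributes at most $Ck^3e^{-4\eta/\alpha}\le C\alpha^2$ to the mean squared error. On its complement, iterate (11) for $\mathbb E[F_k1_{k<\tau}]$ and use $\mathbb Ed_k^2\le C\alpha^2$. ∎

**Corollary 1.** In the product case of Theorem 2, Q-RGT with $\mathcal Q_N$ and $\alpha=2\log K/(\mu K)$ satisfies, for every $N\ge1$ and all large $K$,
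$$\mathbb E\|\bar x_K-x^*\|^2\le\frac{2C_0DG^2\log K}{\mu(2^N-1)^2nK}+\mathcal O\!\left(\frac{\log^2K}{K^2}\right),\qquad G=\sup_{i,x}\|g_i(x)\|_\infty.$$

*Proof.* By (4), each noise entry has variance at most $(G/q)^2$. Substitute into Theorem 2. ∎

Without product structure, exactness must come from the choice of noise. The shifted grid (5) provides it.

**Theorem 3.** On every compact submanifold, for every network and every $N\ge1$, iteration (2) with $\mathcal Q_N^{\rm sh}$ is exact on the set of regular points.

*Proof.* By Lemma 4(a), it suffices to show that every steady state at a regular $x$ has zero drift. Call agent $i$ active if $g_i(x)\ne0$. There is at least one active agent, and the others have $r_{i,k}=0$.

Write (7) as $Z_{k+1}=\mathbf AZ_k-\mathbf B\mathbf r_k$, where $Z=(\mathbf w,\mathbf y)$ and $\mathbf r_k$ lists the active inputs. The matrix $\mathbf A$ is the identity on $\mathcal C=\{w_1=\dots=w_n,\ \mathbf y=0\}$. On the mode of a nonzero eigenvalue $l$ of $L$, it has the double eigenvalue $1-l\in(-1,1)$. Hence $\mathbf A^k$ converges to the averaging projection onto $\mathcal C$.

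The invariant subspace $\mathcal R=\sum_k\operatorname{range}(\mathbf A^k\mathbf B)$ consequently contains $\mathcal C$. Modulo $\mathcal R$, the recursion is unforced and stable. Stationarity thus forces $Z_k\in\mathcal R$.

For active $i$, the vector $w_{i,k}$ has a density on $N_x\mathcal M$, so $\sigma_{i,k}=\operatorname{sign}w_{i,k}$ almost surely. Therefore $Z_k$ is a stationary Markov chain on $\mathcal R$. With the convention $\operatorname{sign}0=0$, its kernel commutes with $Z\mapsto-Z$.

Whatever the signs, $\frac c2\sigma+\zeta$ has density $(2c)^{-D}$ on $[-c/2,c/2]^D$. The conditional law of $\mathbf r_k$ hence dominates a fixed multiple of Lebesgue measure on a fixed open ball about zero. From any state, inputs in this ball can first cancel the component in $\mathcal C$. Zero inputs then make the state arbitrarily small, and $\dim\mathcal R$ further inputs reach all of a fixed neighborhood of zero in $\mathcal R$.

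The map from these inputs to the final state is affine and onto $\mathcal R$. The chain is therefore irreducible with respect to Lebesgue measure on that neighborhood. An irreducible chain has at most one invariant probability [18, Ch. 10]. So $Z_0$ and $-Z_0$ have the same law, and $\mathbb E\sigma_{i,0}=0$ for every active $i$. ∎

**Corollary 2.** On $\operatorname{St}(d,r)$ with $r\ge2$, iteration (2) with $\mathcal Q_N^{\rm sh}$ satisfies, for every $N\ge1$ and almost every $x_0$,
$$\lim_{T\to\infty}\ \lim_{\alpha\to0}\ \mathbb E\|g(\bar x_{\lfloor T/\alpha\rfloor})\|=0.$$

*Proof.* Matrices with a zero row form finitely many submanifolds of codimension $r\ge2$. The flow lines through them cover a null set. Along any other flow line Theorem 3 applies, and $\operatorname{grad}f(\phi(T))\to0$ by compactness. ∎

## V. An Error Floor on the Stiefel Manifold

The noise in the necessity part of Theorem 1 was designed to cause a drift. We now show that the noise of $\mathcal Q_N$ itself causes one.

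**Theorem 4.** Let $r\ge2$ and $d\ge r+4$. There are a network of four agents, a regular point $x^*\in\operatorname{St}(d,r)$, and constants $c_*,C_*>0$ with the following property.

For every $N\ge1$ there are costs $f_i(x)=\frac12\|x-M_i\|^2$ without a common critical point, with $M_i$ bounded independently of $N$, such that $x^*$ is the unique minimizer of $f$. From any $x_0\in\mathcal M$, Q-RGT with $\mathcal Q_N$ satisfies
$$\liminf\ \frac1K\sum_{k<K}\mathbb E\|\bar x_k-x^*\|\ge c_*2^{-N}$$
whenever $\alpha\to0$, $\alpha K\to\infty$ and $K\le e^{\eta/\alpha}$. For large $N$ and $x_0$ near $x^*$, the corresponding upper limit is at most $C_*2^{-N}$.

In Subsections A and B, constants are independent of $N$ and of the small parameter $\epsilon$.

### A. The Problem Instance

Let $e_j$ be the coordinate vectors of $\mathbb R^d$, and put
$$(a_1,a_2,a_3)=(\sqrt2,\sqrt3,\sqrt5)/\sqrt{10},\qquad A=a_1+a_2+a_3.$$
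The numbers $1,a_1,a_2,a_3$ are linearly independent over $\mathbb Q$, and $2a_1<2a_2<A$. Define
$$X^0=[\,a_1e_1+a_2e_2+a_3e_3,\ e_4,\dots,e_{r+2}\,],\qquad h=\sum_{j\ge r+3}e_j,\qquad z=\Big(\tfrac1A,\tfrac2{A+1},0,\dots,0\Big)^{\!\top}\in\mathbb R^r,$$
$$x^*=(X^0+\epsilon hz^\top)(I+\epsilon^2\|h\|^2zz^\top)^{-1/2},\qquad W=(1-\epsilon)I+\epsilon J.$$
The point $x^*$ is orthonormal and has no zero row.

With $(t_1,\dots,t_4)=\frac14(3,-1,-1,-1)$ and a number $\delta\in(0,1]$ chosen below, set $M_i=x^*-G_i$, where
$$G_i=(-1)^i(e_d-e_{d-1})(1,0,\dots,0)+\frac{2t_i}q(a_2e_1-a_1e_2)(\delta,1,0,\dots,0).$$
Then $\sum_iG_i=0$, $x^{*\top}G_i=0$ and $\|G_i\|_\infty=1$. Hence $f=\frac12\|x-x^*\|^2+\text{const}$ and $g_i(x^*)=G_i$.

At a common critical point $x$, the columns of every $M_i$ would lie in the range of $x$. Averaging shows that this range would be that of $x^*$. This is impossible, because $G_i\neq0$ is orthogonal to that range.

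To describe the rounding noise, let $Z(t)=\operatorname{sign}(t)(a_1B_1-a_2B_2)$. Here $B_1,B_2$ are independent Bernoulli variables with means $|t|a_2$ and $|t|a_1$. Summing over the four outcomes gives
$$\mathbb EZ(t)=0,\qquad\mathbb E\big[Z(t)|Z(t)|\big]=a_1a_2(a_2-a_1)(2a_1t|t|-t).$$
For agent $i$, take independent variables
$$\xi_i^{(1)}\sim\frac2AZ(\delta t_i),\qquad\xi_i^{(2)}\sim\frac2{A+1}Z(t_i).\tag{12}$$
Both lie in $[-1,1]$. Put $\Xi_i=\xi_i^{(1)}+\xi_i^{(2)}$ and $\Lambda(\delta)=\frac1{16}\sum_i\mathbb E[\Xi_i|\Xi_i|]$.

The function $\Lambda$ is continuous on $[0,1]$. Since $\sum t_i=0$ and $\sum t_i|t_i|=3/8$,
$$\Lambda(0)=\frac{3a_1^2a_2(a_2-a_1)}{16(A+1)^2}>0.$$
We fix $\delta>0$ with $\Lambda:=\Lambda(\delta)>0$.

### B. The Drift

**Lemma 5.** For all sufficiently small $\epsilon$, the following holds for every $N\ge1$. If $x\in\mathcal M$, $\|x-x^*\|\le\epsilon^2/q$ and $\beta\in\mathcal B(x)$, then the $(d,1)$ entry of $\beta$ satisfies $\beta_{d1}\ge\Lambda/(2q)$.

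*Proof.* Take any sequence $\epsilon\to0$, with arbitrary $N$, admissible points $x$, and steady states at those points. It suffices to show that $q\beta_{d1}\to\Lambda$ along a subsequence.

*Step 1: Two scalar residuals.* Lipschitz continuity gives
$$qc_i(x)=1+\mathcal O(\epsilon^2/q),\qquad g_i(x)/(2c_i(x))=qG_i/2+\mathcal O(\epsilon^2).$$
From now on multiply $\mathbf w,\mathbf y,\boldsymbol\zeta,\mathbf r$ and the gains by $q$. Then (7) is unchanged, the gains tend to $1$, and $\mathbf r_k$ is uniformly bounded.

The linear forms
$$\ell_1(E)=\frac{(x^\top E)_{11}}A,\qquad\ell_2(E)=\frac{(x^\top E)_{12}+(x^\top E)_{21}}{A+1}$$
are unchanged by composition with $P_x$. Up to $\mathcal O(\epsilon\|E\|)$, they equal the weighted averages
$$\frac1A\sum_{j\le3}a_jE_{j1}\qquad\text{and}\qquad\frac1{A+1}\Big(\sum_{j\le3}a_jE_{j2}+E_{41}\Big).$$
By (4), the pair $(\ell_1(\zeta_i),\ell_2(\zeta_i))$ converges in law to (12).

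A normal vector $w=xY$ satisfies $w_{j1}=a_jY_{11}$ and $w_{j2}=a_jY_{12}$ for $j\le3$, and $w_{41}=Y_{12}$, all up to $\mathcal O(\epsilon\|w\|)$. The last row of $x$ is $\epsilon z^\top+\mathcal O(\epsilon^2)$. Consequently, for any sign vector $\sigma$ compatible with $w$ and for $\ell\in\{\ell_1,\ell_2\}$,
$$\ell(w)\ell(\sigma)\ge|\ell(w)|-C\epsilon\|w\|,\qquad\sigma_{d1}\big(\ell_1(w)+\ell_2(w)\big)\ge-C\epsilon\|w\|.\tag{13}$$

*Step 2: An energy identity.* Let a hat denote multiplication by $I-J$, let $\mathsf D$ be the unit delay, and put $\lambda=1-\epsilon$. Eliminating $\mathbf y$ from (7) gives
$$(1-\lambda\mathsf D)^2\hat{\mathbf w}_{k+1}=-(1-\mathsf D)\hat{\mathbf r}_k.$$
Stationarity allows us to invert $1-\lambda\mathsf D$. The filters $(1-\mathsf D)/(1-\lambda\mathsf D)$ and $\epsilon/(1-\lambda\mathsf D)$ have absolute coefficient sums $2$ and $1$. Also $\bar w_{k+1}-\bar w_k=-\bar r_k$. Hence $\mathbf w_{k+1}-\mathbf w_k$ and $\epsilon\hat{\mathbf w}_k$ are uniformly bounded, and by (7) so is $\mathbf y_k$.

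Apply any linear form $\ell$ to each agent's variables, writing $\boldsymbol\omega_k=\ell(\mathbf w_k)$. Stationarity of $\mathbb E\|\ell(\mathbf y_k)\|^2$ gives $2\mathbb E\langle\ell(\mathbf y_0),\boldsymbol\omega_0\rangle=\epsilon^2\mathbb E\|\hat{\boldsymbol\omega}_0\|^2$. Stationarity of $\mathbb E\|\boldsymbol\omega_k\|^2$ then gives
$$2\sum_ic_i\,\mathbb E[\omega_{i,0}\,\ell(P_x\sigma_{i,0})]+(4\epsilon-\epsilon^2)\mathbb E\|\hat{\boldsymbol\omega}_0\|^2=\mathbb E\|\boldsymbol\omega_1-\boldsymbol\omega_0\|^2.\tag{14}$$
Summing over an orthonormal basis of forms on $N_x\mathcal M$ bounds $\sum_i\mathbb E\|w_{i,0}\|_1$ uniformly. We may therefore pass to a weak limit of the steady states.

In the limit the terms containing $L$ vanish. For each agent and each of $\ell_1,\ell_2$, we obtain a stationary integrable solution of
$$\omega_{k+1}=\omega_k-s_k+y-\xi_k.\tag{15}$$
Here $y$ is a bounded random variable that does not depend on $k$. The noise $\xi_k$ has the law (12) and is independent of the joint past, including $y$. The variable $s_k$ takes finitely many values in $[-1,1]$, and by (13) it equals $\operatorname{sign}\omega_k$ when $\omega_k\neq0$.

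For each of the two forms, (13), (14) and Fatou's lemma give
$$2\sum_i\mathbb E|\omega_{i,0}|\le\sum_i\mathbb E(\omega_{i,1}-\omega_{i,0})^2.\tag{16}$$

*Step 3: Ties have probability zero.* Condition on $y$ in (15). The noise takes the four values $0,\gamma_1,-\gamma_2,\gamma_1-\gamma_2$, each with positive probability, where $1,\gamma_1,\gamma_2$ are linearly independent over $\mathbb Q$.

Consider the real-valued $\mathbb Q$-linear maps $\chi$ with $\chi(1)=0$ on the rational span of $1,\gamma_1,\gamma_2,y$ and the values of $s_k$. The pair $(\chi(\gamma_1),\chi(\gamma_2))$ ranges over all of $\mathbb R^2$. We can thus impose the single linear condition $\chi(y)=\mathbb E\chi(\xi_0)$ and still keep $\chi(\xi_0)$ nonconstant.

Suppose $\mathbb P(\omega_0=0)>0$. On this event, the first return time $R\ge1$ to zero has finite mean, by Kac's formula for stationary sequences. Since $s_k=\pm1$ for $1\le k<R$, the sequence $\chi(\omega_{k\wedge R})$, $k\ge1$, is a martingale with bounded increments. Optional stopping gives $\chi(\omega_1)=0$ almost surely on the event. But $\chi(\omega_1)=\chi(y-s_0)-\chi(\xi_0)$ is nonconstant given the past. This contradiction shows that $s_k=\pm1$ almost surely.

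*Step 4: The stationary law.* Put $v_k=\omega_k-s_k+y$, so that $\omega_{k+1}=v_k-\xi_k$ with $\xi_k$ independent of $v_k$. Then
$$v_k\equiv v_0+k(1+y)-\sum_{l=0}^{k-1}\xi_l\pmod2.$$
For a fixed agent, the two noises are independent, and each takes the value $0$ and an irrational value with positive probability. Every nontrivial Fourier coefficient of their joint law on $(\mathbb R/2\mathbb Z)^2$ thus has modulus below one. Letting $k\to\infty$ shows that the stationary pair $(v_0^{(1)},v_0^{(2)})$ is uniform modulo $2$.

The convex function $\psi(v)=\mathbb E|v-\xi_0|$ equals $|v|$ for $|v|\ge1$ and is at most $1$ on $[-1,1]$. Reducing $v_0$ modulo $2$ into $[-1,1]$ therefore gives
$$2\mathbb E|\omega_0|=2\mathbb E\psi(v_0)\ge\int_{-1}^1\psi(v)\,dv=1+\mathbb E\xi_0^2,$$
with equality only if $|v_0|\le1$ almost surely.

On the other hand, stationarity in (15) gives $\mathbb E[s_0\mid y]=y$, and hence
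$$\mathbb E(\omega_1-\omega_0)^2=1-\mathbb Ey^2+\mathbb E\xi_0^2.$$
By (16), equality must hold in the lower bound for every agent and both forms. Thus $(v_0^{(1)},v_0^{(2)})$ is uniform on $[-1,1]^2$.

*Step 5: The mean sign.* For agent $i$, the sum $\omega^{(1)}+\omega^{(2)}$ has the law of $\Theta-\Xi_i$. Here $\Theta$ is independent of $\Xi_i$ and has density $(2-|v|)/4$ on $[-2,2]$. By (13), the limiting $(d,1)$ entry of $\sigma_i$ is the sign of this sum. Since $|\Xi_i|\le2$, its mean is
$$-2\,\mathbb E\int_0^{\Xi_i}\frac{2-|v|}4\,dv=-\mathbb E\Xi_i+\tfrac14\mathbb E[\Xi_i|\Xi_i|]=\tfrac14\mathbb E[\Xi_i|\Xi_i|].$$
Averaging over the four agents gives $q\beta_{d1}\to\Lambda$. ∎

### C. The Error Floor

*Proof of Theorem 4.* Fix $\epsilon$ as in Lemma 5. We claim that, for some $C_1$ independent of $N$,
$$(g(x)+\beta)_{d1}\ge\frac\Lambda{2q}-C_1\|x-x^*\|\qquad\text{for all }x\in\mathcal M,\ \beta\in\mathcal B(x).\tag{17}$$
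We always have $\|g(x)\|\le C\|x-x^*\|$ and $|\beta_{d1}|\le C/q$, with $C$ independent of $N$. If $\|x-x^*\|\le\epsilon^2/q$, then (17) follows from Lemma 5. Otherwise it follows from $1/q\le\|x-x^*\|/\epsilon^2$.

Sum (6) over $k<K$, take expectations and divide by $\alpha K$. Lemma 2 bounds $\mathbb E\|\bar x_K\|$, and $\alpha K\to\infty$. Hence every limit in Lemma 3 satisfies $\mathbb E[g(x)+\beta]=0$. Applying (17) to $\mathbb E[\beta\mid t,x]$ gives
$$\mathbb E\|x-x^*\|\ge\frac\Lambda{2C_1q}.$$
Fatou's lemma now yields the lower bound.

For the upper bound, the function $f$ is independent of $N$ up to an additive constant, and $b=\mathcal O(2^{-N})$ in Theorem 2. For large $N$ we have $b\le b_0$. Average the bound of that theorem over $k<K$ and apply the Cauchy–Schwarz inequality. ∎

## VI. Conclusion

Rounding toward a manifold keeps Q-RGT within a distance of order $\alpha$ from it at every bit-width. At regular points, it preserves the gradient flow for all bounded zero-mean noise exactly when the manifold is locally a product of hypersurfaces. The original quantizer has no error floor on such products but can have a floor of order $2^{-N}$ on Stiefel manifolds. A randomly shifted grid removes the drift responsible for that floor.

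Our exactness results do not cover nonregular points, and Theorem 3 gives no rate. Whether $\mathcal Q_N$ itself drifts on every manifold that is not a product remains open.
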